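\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\DP}{\mathrm{DP}}
\newcommand{\BL}{\mathrm{BL}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\gD}{g_{\mathbb D}}

\title{The Bayesian Effective Dimension of\\ Dirichlet Process Gaussian Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, with exact leading constants, how much information $n$ observations carry about the mixing measure of a Dirichlet process Gaussian mixture. The concentration $\alpha$ is fixed, and the base measure has a bounded density and a finite moment of some positive order. In dimension at least two, with $p$ parameters per component, the mutual information is asymptotic to $\alpha(p+1)(\log n)^2/8$, for both location and location--scale mixtures. For univariate location mixtures whose base measure has all moments, it is asymptotic to $(\log n)^2/(4\log\log n)$, whatever the value of $\alpha$. Univariate location--scale mixtures are critical. If the prior log-variance has a bounded density and is unbounded above, as in the conjugate model, the information is asymptotic to $3\alpha\Gamma(\log n)^2/8$, where $\Gamma\in(0,1)$ is given by the resolvent of an explicit Green operator. In all three cases the log marginal likelihood ratio and the realized posterior-to-prior divergence obey the same law in $L^1$, when the mixing measure is drawn from the prior.
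\end{abstract}

\section{Introduction}

A mixture with infinitely many components has no parameter count to report. The customary substitute is the number of occupied clusters, which grows like $\alpha\log n$ under a Dirichlet process with concentration $\alpha$. That count describes how the sample was generated. It does not say how much of the mixture can be learned, because small components hide beneath large ones and overlapping components can imitate each other.

Parameter--data mutual information $I_n$ measures this amount directly. It is both the expected Kullback--Leibler divergence of the posterior from the prior and the cumulative risk of Bayesian prediction \citep{haussler1997}. A regular model gains $\frac12\log n$ per parameter \citep{clarke1990}, and at singular points of finite-dimensional models a learning coefficient takes the place of half the dimension \citep{watanabe2009}. \citet{banerjee2025} accordingly defines the effective dimension
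\[
d_{\rm eff}(n)=\frac{2I_n}{\log n}
\]
and derives its growth from the spectrum of a linear Gaussian experiment. That paper asks what happens in singular and non-Gaussian experiments, and how information is allocated within a hierarchy. Dirichlet process mixtures \citep{ferguson1973,lo1984,escobar1995} have all three features, and are infinite-dimensional as well.

The existing theory for these mixtures mostly gives bounds. \citet{ghosal2001} control the entropy and prior mass of normal mixtures by powers of a logarithm and deduce nearly parametric contraction. \citet{jia2023} characterize minimax cumulative risk over classes of location mixtures, up to constants, by Hellinger entropy. \citet{ascolani2026} studies the posterior when the data come from a finite mixture. The closest information calculation is that of \citet{jeon2024}, who obtain an upper bound for a neural network generated by a Dirichlet process by quantizing its atoms. We are not aware of earlier sharp asymptotics for $I_n$ in a Dirichlet process Gaussian mixture.

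We find three laws. Suppose that the base measure has a bounded density and a finite moment of some positive order, as specified in condition (A) below. For data in $\R^d$ with $d\ge2$, and $p$ parameters per component,
\[
d_{\rm eff}(n)\sim\frac{\alpha(p+1)}4\log n .
\]
Here the decay of the weights is what limits learning. For univariate location mixtures, if the base measure has all moments,
\[
d_{\rm eff}(n)\sim\frac{\log n}{2\log\log n}.
\]
Here the limit comes from Gaussian smoothing, and the prior drops out of the leading term.

In the univariate location--scale model of \citet{escobar1995}, the two effects are of the same order. Let $\nu$ be the prior law of a component variance $v$. Suppose that $\log v$ has a bounded density and is unbounded above, and put
\begin{equation}\label{eq:operator}
g(v,v')=\log\frac{v+v'}{|v-v'|},\qquad
(\mathcal Gu)(v)=\int g(v,v')u(v')\,\nu(dv').
\end{equation}
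Our main result is that
\[
d_{\rm eff}(n)\sim\frac{3\alpha}4
\Big\langle 1,\Big(I+\frac{3\alpha}2\mathcal G\Big)^{-1}1\Big\rangle_{L^2(\nu)}\log n .
\]

Several ingredients of the proofs have precedents. The upper bounds begin with quantization, as in \citet{yang1999}. The lower bounds combine the variational inequality of \citet{barber2003} with B\'ezout counting, a device from tame geometry \citep{yomdin2004}. The polynomial structure of mixture moments was exploited by \citet{belkin2010} and \citet{amendola2018}, and Hermite comparisons of mixtures by \citet{wu2020}. \citet{anderson2014} showed that generic mixtures can become easier to learn as the dimension increases. Green potentials govern the entropy and widths of linear classes of analytic functions \citep{widom1972,fisher1980}. What is needed here is to make upper and lower bounds meet for a nonlinear model with a growing number of nearly dependent components.

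\subsection*{Contributions}

Under the conditions above, Theorems~\ref{thm:multi}--\ref{thm:critical} give the leading term of $I_n$ for location and location--scale mixtures in every fixed dimension. They also show that the log marginal likelihood ratio concentrates at this value when the mixing measure is drawn from the prior. The main tool is an information lower bound that requires no Laplace approximation and no localization of the posterior. In the critical model it is matched by a bound that splits the information into a discrete latent part and a Gaussian log-determinant.

\subsection*{Organization}

Section~\ref{sec:model} sets up the experiment and proves the general bounds. Sections~\ref{sec:multi} and~\ref{sec:location} treat multivariate mixtures and univariate location mixtures. Section~\ref{sec:critical} treats the critical model and draws consequences of the three theorems. Section~\ref{sec:open} lists remaining questions.

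\subsection*{Notation}

We write $L=\log n$, and $\Ent$ for the entropy of a discrete variable. Constants $c,C>0$ do not depend on $n$ and may change between lines. The norm $\|\sigma\|_{\BL}$ is the supremum of $\int f\,d\sigma$ over $1$-Lipschitz functions bounded by one. The Gram determinant of vectors $y_1,\dots,y_N$ is $\|y_1\wedge\dots\wedge y_N\|^2$. Hermite polynomials are normalized by $\sum_k\He_k(x)z^k/k!=e^{xz-z^2/2}$. The symbols $o_P$ and $O_P$ refer to the joint law of the parameter and the data.

\section{Dirichlet process mixtures and information bounds}\label{sec:model}

\subsection{The Bayesian experiment}

Let $\varphi_\xi$ be the $N(\mu,\Sigma)$ density on $\R^d$. In the \emph{location model}, $\xi=\mu$, $\Sigma=I_d$ and $p=d$. In the \emph{location--scale model}, $\xi$ consists of $\mu$ and the upper triangle of $\Sigma\succ0$, so $p=d+d(d+1)/2$. Write $\Xi\subset\R^p$ for the parameter set. For fixed $\alpha>0$ and a probability measure $H$ on $\Xi$, let
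\[
G\sim\Pi=\DP(\alpha H),\qquad
X_1,\dots,X_n\mid G\stackrel{\rm iid}\sim f_G=\int\varphi_\xi\,G(d\xi).
\]
We use the representation of \citet{sethuraman1994},
\[
G=\sum_{j\ge1}w_j\delta_{\xi_j},\qquad w_j=V_j\bar w_{j-1},\qquad
\bar w_j=\prod_{i\le j}(1-V_i),
\]
with independent $V_j\sim\mathrm{Beta}(1,\alpha)$ and $\xi_j\sim H$. The log marginal likelihood ratio and the mutual information are
\[
i_n=\log\frac{\prod_{i\le n}f_G(X_i)}{\int\prod_{i\le n}f_{G'}(X_i)\,\Pi(dG')},
\qquad I_n=I_n(\alpha H)=I(G;X^{(n)})=\E i_n .
\]
Put $\rho(\xi)=1+|\mu|+\|\Sigma\|+\|\Sigma^{-1}\|$. The following condition is assumed throughout.
\begin{enumerate}
\item[(A)] $H$ has a bounded Lebesgue density $h$, and $\int\rho^\gamma\,dH<\infty$ for some $\gamma>0$.
\end{enumerate}
Normal, normal--inverse-gamma and normal--inverse-Wishart base measures satisfy (A).

The strong law gives, almost surely,
\begin{equation}\label{eq:weights}
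\log w_j\sim\log\bar w_j\sim-j/\alpha .
\end{equation}
Also $\rho(\xi_j)=O(j^{1/\gamma})$ by Borel--Cantelli. Comparison with $\sum_je^{-j/(2\alpha)}j^{2m/\gamma}$ shows that, for an almost surely finite random $C_\gamma$,
\begin{equation}\label{eq:moments}
\int\rho^{2m}\,dG\le C_\gamma^m\,m^{2m/\gamma},\qquad m\ge1 .
\end{equation}

We will prove upper bounds in expectation and lower bounds in probability. The next lemma combines them.

\begin{lemma}[Concentration from matching bounds]\label{lem:match}
Let $b_n\to\infty$. If $\limsup I_n/b_n\le1$ and $i_n\ge\{1-o_P(1)\}b_n$, then $i_n/b_n\to1$ in $L^1$. In particular, $I_n\sim b_n$.
\end{lemma}

\begin{proof}
Since $\E e^{-i_n}=1$, we have $\E(-i_n)_+\le1$. Hence $\E(1-i_n/b_n)_+\to0$. Now use $|x|=x+2(-x)_+$ with $x=i_n/b_n-1$.
\end{proof}

\subsection{Upper bounds from quantization}

\begin{lemma}[Side information and splitting]\label{lem:upper}
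\leavevmode
\begin{enumerate}
\item[(a)] Let $U\to G\to X^{(n)}$ be a Markov chain, and let $G'$ be a conditionally independent copy of $G$ given $U$. For any prior,
\[
I_n\le I(G;U)+n\,\E\KL(f_G\|f_{G'}).
\]
\item[(b)] For a partition $A_0,\dots,A_N$ of $\Xi$, with null cells omitted,
\[
I_n(\alpha H)\le N\log(n+1)+\sum_kI_n(\alpha H|_{A_k}).
\]
\item[(c)] With $C_d$ depending only on $d$,
\[
I_n(\alpha H)\le\Big\{(p+1)\log(n+1)+C_d\int\log\rho\,dH\Big\}
\Big\{2+\alpha+\frac L{\log(1+1/\alpha)}\Big\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), use $I_n\le I(G;U)+I(G;X^{(n)}\mid U)$ and convexity of relative entropy in its second argument.

For (b), write $G=\sum_kG(A_k)G_k$. The measures $G_k\sim\DP(\alpha H|_{A_k})$ are independent of each other and of the cell masses \citep[Chapter~4]{ghosal2017}. Reveal the cell that generated each observation. These labels carry information at most $N\log(n+1)$, since their counts are sufficient. Given the labels, we have independent experiments with at most $n$ observations each.

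For (c), reveal instead the index $Z_i$ of the atom that generated $X_i$. Put
\[
B_n=\sum_{j\ge1}\Pr(\max_iZ_i\ge j)
\le\sum_{j\ge0}\min\Big\{1,n\Big(\frac\alpha{1+\alpha}\Big)^j\Big\}.
\]
This is at most the second factor in (c). By the chain rule, the sequence of label counts has entropy at most $B_n\log(n+1)$. Given the labels, the atoms are still independent with law $H$. Thus $I_n\le B_n\{\log(n+1)+\iota_n\}$, where $\iota_n$ is the information about one $\xi\sim H$ in $n$ draws from $\varphi_\xi$.

To bound $\iota_n$, apply (a) with $U$ recording $R=\lceil\rho(\xi)\rceil$ and the grid cube of side $1/(nR)$ containing $\xi$. Then $\Ent(U)\le pL+C_d\int\log\rho\,dH$. On $\{\rho\le R\}$, the formula for the symmetrized Gaussian divergence gives $\KL(\varphi_\xi\|\varphi_{\xi'})\le C_dR^2|\xi-\xi'|^2$. The second term in (a) is therefore at most $C_d$.
\end{proof}

Parts (b) and (c) allow us to discard a fixed set of small $H$-mass at a cost of a small multiple of $L^2$. On what remains, the Dirichlet process can be encoded efficiently.

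\begin{lemma}[Encoding a Dirichlet process]\label{lem:code}
Let $H$ be supported in a compact box $A\subset\R^p$. For each $\ell\ge0$ there is a random finite measure $\hat G$ on $A$, with countably many values and finite entropy, such that $\|G-\hat G\|_{\BL}\le Ce^{-\ell}$ and
\[
\Ent(\hat G)\le\Big\{\frac{\alpha(p+1)}2+o(1)\Big\}\ell^2,\qquad\ell\to\infty .
\]
\end{lemma}

\begin{proof}
Let $k_j=\lfloor j^2e^\ell w_j\rfloor$, which is eventually zero by \eqref{eq:weights}. Divide $A$ into $(k_j+1)^p$ congruent boxes, and let $\hat\xi_j$ be the center of the one containing $\xi_j$. Set $\hat G=\sum_jk_jj^{-2}e^{-\ell}\delta_{\hat\xi_j}$. The $j$th atom contributes at most $(1+\operatorname{diam}A)j^{-2}e^{-\ell}$ to the error.

Put $a_j=\E\log(1+k_j)$. Comparing the law of $k_j$ with the mass function proportional to $(1+k)^{-1-s}$ gives $\Ent(k_j)\le(1+s)a_j+1/s$ for every $s>0$. Therefore
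\[
\Ent(\hat G)\le\sum_j\{(p+1)a_j+2\sqrt{a_j}\}.
\]
Fix $t\in(0,1]$. Since $(1+x)^t\le1+x^t$ and $\E w_j^t\le(1+t/\alpha)^{1-j}$, Jensen's inequality yields
\[
a_j\le t^{-1}\log\{1+j^2e^{t\ell}(1+t/\alpha)^{1-j}\}.
\]
It follows that $\sum_j\sqrt{a_j}=O(\ell^{3/2})$ and
$\sum_ja_j\le\{1+o(1)\}\,t\ell^2/\{2\log(1+t/\alpha)\}$.
Let $t\downarrow0$.
\end{proof}

\subsection{Lower bounds from polynomial statistics}

Put $K=\lceil\alpha L\rceil$. For each $n$ we will choose three objects:
\begin{itemize}
\item a set $S\subset\{1,\dots,K\}$ of \emph{active} atoms, determined by $\xi_1,\dots,\xi_K$;
\item a statistic $T:\R^d\to\R^M$ of polynomial growth;
\item a map $\Phi(\xi)=\omega(\xi)P(\chi(\xi))\in\R^M$, where $\omega>0$ is smooth, $\chi$ is a diffeomorphism onto an open subset of $\R^p$, and $P$ is a polynomial map of degree less than $D$.
\end{itemize}
Let $\mathcal J_S$ be the largest absolute value of a minor of order $(p+1)|S|$ in the matrix with columns
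\[
\Phi(\xi_j),\ \partial_1\Phi(\xi_j),\dots,\partial_p\Phi(\xi_j),\qquad j\in S .
\]

\begin{proposition}[Information and Jacobian minors]\label{prop:lower}
Suppose that $M,D\le L^C$, that $\max_a\int T_a^2f_G\le e^{o_P(L)}$, and that $\|\int T\varphi_{\xi_j}-\Phi(\xi_j)\|_\infty\le1/n$ for $j\in S$. Then
\[
i_n\ge(p+1)\sum_{j\in S}\Big(\frac L2-\frac j\alpha\Big)+\log\mathcal J_S-|S|\,o_P(L)-O_P(L\log L).
\]
\end{proposition}

\begin{proof}
For a fixed $s\subset\{1,\dots,K\}$, with complement $s^c$ in that set, put
\[
F_s=\sum_{j\in s}w_j\Phi(\xi_j),\qquad
\hat F_s=\frac1n\sum_{i\le n}T(X_i)-\sum_{j\in s^c}w_j\int T\varphi_{\xi_j}.
\]
The difference $\hat F_S-F_S$ consists of a sampling error, an approximation error of at most $1/n$, and the contribution of atoms $j>K$. The first is at most $n^{-1/2+o_P(1)}$ in every coordinate, by Chebyshev's inequality given $G$ and a union bound. The last is at most $(\bar w_K\int T_a^2f_G)^{1/2}$ in coordinate $a$, and $\bar w_K=n^{-1+o(1)}$ by \eqref{eq:weights}. Hence there is a deterministic $\delta=n^{-1/2+o(1)}$ with $\Pr(\|\hat F_S-F_S\|_\infty\le\delta)\to1$.

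Write $\vartheta=(w_j,\xi_j)_{j\le K}$ and $N=(p+1)|s|$, and define
\[
q_s(\vartheta\mid X^{(n)})=
\frac{\mathbf 1\{\|\hat F_s-F_s\|_\infty\le\delta\}}{(2\delta MD)^N}\,
\mathcal J_s\prod_{j\in s}w_j^p
\prod_{j\in s^c}\frac{h(\xi_j)}{w_j(1-\log w_j)^2}.
\]
We claim that its integral over $\{(0,1)\times\Xi\}^K$ is at most one. Integrate first in the variables indexed by $s$, on which $\hat F_s$ does not depend. The factor $\mathcal J_s\prod_{j\in s}w_j^p$ is the largest maximal minor of the Jacobian of $F_s$. Bound it by the sum over the at most $M^N$ choices of rows. In the coordinates $(\omega(\xi_j)w_j,\chi(\xi_j))$, the map $F_s$ is polynomial of degree at most $D$. For each choice of $N$ rows, B\'ezout's theorem therefore allows at most $D^N$ nondegenerate preimages of any point. By the area formula, that minor integrates to at most $(2\delta D)^N$ over the indicated set. The factors indexed by $s^c$ are probability densities, which proves the claim.

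Thus $q=2^{-K}q_S$ is a subprobability density in $\vartheta$. If $\pi$ is the prior density of $\vartheta$, a change of measure gives $\E(e^{-i_n}q/\pi)\le1$, so $i_n\ge\log(q/\pi)-O_P(1)$. Finally,
\[
\pi(\vartheta)=\alpha^K\bar w_K^{\alpha-1}\prod_{j\le K}\frac{h(\xi_j)}{\bar w_{j-1}}
\le\alpha^K\bar w_K^{\alpha-1}\prod_{j\le K}\frac{h(\xi_j)}{w_j}.
\]
Since $h$ is bounded and \eqref{eq:weights} holds, we obtain
\[
i_n\ge(p+1)\sum_{j\in S}\log(w_j/\delta)+\log\mathcal J_S-O_P(L\log L).
\]
Substituting \eqref{eq:weights} completes the proof.
\end{proof}

To bound a random minor from below, it will be enough to find one large coefficient.

\begin{lemma}[Small values of polynomials]\label{lem:poly}
Let $Q$ be a polynomial in $k$ variables, of degree at most $D\ge1$ in each, and let $a\ne0$ be one of its coefficients. If $Y\in\R^k$ has density $\pi$, then with probability at least $1-e^{-t}$,
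\[
\log|Q(Y)|\ge\log|a|-2D\Big\{t+Ck+\log\pi(Y)+\sum_{i\le k}\log(1+Y_i^2)\Big\},
\]
where $C$ is universal.
\end{lemma}

\begin{proof}
First let $k=1$, and let $z_i$ be the roots of $Q$. Expanding the coefficients in the roots, as in \citet{mahler1960}, gives
\[
\Big|\frac a{Q(y)}\Big|\le2^D\prod_i\frac{\max(1,|z_i|)}{|y-z_i|}.
\]
The integral of $\{\max(1,|z|)/|y-z|\}^{1/2}$ against $dy/(1+y^2)$ is bounded uniformly in $z\in\mathbb C$. H\"older's inequality thus gives $\int|a/Q|^{1/(2D)}\,dy/(1+y^2)\le e^C$. Applying this to one variable at a time yields
\[
\int_{\R^k}|a/Q(y)|^{1/(2D)}\prod_i\frac{dy_i}{1+y_i^2}\le e^{Ck}.
\]
Divide the integrand by $\pi(y)$ and use Markov's inequality.
\end{proof}

\section{Multivariate mixtures}\label{sec:multi}

When $d\ge2$, moments of order $O(L^{1/d})$ are numerous enough to separate $O(L)$ components locally. Moments of such low order can be estimated at a nearly parametric rate.

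\begin{theorem}[Information growth in dimension at least two]\label{thm:multi}
Let $d\ge2$ and assume {\rm(A)}. In both the location and the location--scale model,
\[
I_n\sim\frac{\alpha(p+1)}8(\log n)^2,
\]
and $i_n/I_n\to1$ in $L^1$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Cover all but an arbitrarily small part of the mass of $H$ by finitely many compact boxes $A_k\subset\Xi$ with disjoint interiors. Take them so small that $0.9\Sigma_k\preceq\Sigma\preceq1.1\Sigma_k$ on $A_k$, for some $\Sigma_k\succ0$. Uniformly over $\xi\in A_k$,
\[
\varphi_\xi\ge c\,\varphi_{0,0.8\Sigma_k},\qquad
\varphi_\xi+|\nabla_\xi\varphi_\xi|\le C\varphi_{0,1.2\Sigma_k}.
\]
Since $2/1.2>1/0.8$, probability measures $G,G'$ on $A_k$ satisfy
\[
\KL(f_G\|f_{G'})\le\int\frac{(f_G-f_{G'})^2}{f_{G'}}\le C\|G-G'\|_{\BL}^2 .
\]
Lemma~\ref{lem:code} with $\ell=L/2$ and Lemma~\ref{lem:upper}(a) give
$I_n(\alpha H|_{A_k})\le\{\alpha H(A_k)(p+1)/8+o(1)\}L^2$.
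Sum using Lemma~\ref{lem:upper}(b), and bound the uncovered part by Lemma~\ref{lem:upper}(c).

\emph{Lower bound.} Take $S=\{1,\dots,s\}$ with $s=\lfloor\alpha L/2\rfloor$, and put $k=\lceil s^{1/d}\rceil$ and $m=3dk$. Let $T(x)=(x^a)_{|a|\le m}$ and $\Phi(\xi)=\int T\varphi_\xi$. The entries of $\Phi$ are polynomials of degree at most $m$ with integer coefficients. Moreover, $\int T_a^2\varphi_\xi\le(Cm)^m\rho(\xi)^{2m}$. Since $d\ge2$, we have $m\log m=o(L)$, so \eqref{eq:moments} verifies the hypotheses of Proposition~\ref{prop:lower}.

We show that some maximal minor is a nonzero polynomial. Set every covariance equal to $I_d$, and put the means at distinct points of $\{1,\dots,k\}^d$. Differentiating the moment generating function shows that, up to nonzero scalars, the columns list the derivatives at zero of order at most $m$ of
\[
t\mapsto e^{|t|^2/2}\,t^be^{\mu_j^\top t}.
\]
Here $|b|\le1$ in the location model and $|b|\le2$ in the location--scale model. Multiplication by $e^{|t|^2/2}$ is invertible on truncated power series, so this factor can be removed. The columns then represent the functionals $Q\mapsto\partial^bQ(\mu_j)$ on polynomials of degree at most $m$. These are linearly independent, by tensor-product Hermite interpolation with degree at most $3k-1$ in each variable.

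The nonzero minor has a coefficient of modulus at least one, and degree at most $(p+1)m$ in each of its $ps$ variables. Lemma~\ref{lem:poly} and (A) give $\log\mathcal J_S\ge-O_P(mL)=-o_P(L^2)$. Since $\sum_{j\le s}(L/2-j/\alpha)\sim\alpha L^2/8$, Proposition~\ref{prop:lower} and Lemma~\ref{lem:match} finish the proof.
\end{proof}

To first order, an atom of weight $w$ thus behaves like $p+1$ Gaussian coordinates with signal-to-noise ratio $nw^2$. This places the mixture in the exponential spectral regime of \citet{banerjee2025}.

\section{Univariate location mixtures}\label{sec:location}

On the line there is only one moment of each order, and the noise in the $k$th grows like $\sqrt{k!}$. The supply of estimable moments runs out while the weights are still large.

\begin{theorem}[Information growth for univariate locations]\label{thm:location}
Consider the location model with $d=1$, and assume {\rm(A)} for every $\gamma>0$. Then
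\[
I_n\sim\frac{(\log n)^2}{4\log\log n},
\]
and $i_n/I_n\to1$ in $L^1$.
\end{theorem}

\begin{proof}
Let $T_k=\He_k/\sqrt{k!}$. The identity $\He_k(x+\mu)=\sum_i\binom ki\mu^{k-i}\He_i(x)$ gives
\begin{equation}\label{eq:hermite}
\int T_k\varphi_\mu=\frac{\mu^k}{\sqrt{k!}},\qquad
\int T_k^2\varphi_\mu\le(1+\mu^2)^k .
\end{equation}

\emph{Lower bound.} Take an even $m\sim L/\log L$, and set $S=\{1,\dots,m/2\}$, $T=(T_k)_{0\le k<m}$ and $\Phi(\mu)=\int T\varphi_\mu$. Proposition~\ref{prop:lower} applies by \eqref{eq:hermite} and \eqref{eq:moments}, because $\gamma$ is arbitrary. The confluent Vandermonde formula gives
\[
\mathcal J_S=\prod_{k<m}(k!)^{-1/2}\prod_{i<j\le m/2}|\mu_i-\mu_j|^4 .
\]
As $h$ is bounded, $\E(-\log|\mu_1-\mu_2|)_+<\infty$. Hence
\[
i_n\ge\frac{mL}2-\frac{m^2\log m}4-o_P(mL)=\{1-o_P(1)\}\frac{L^2}{4\log L}.
\]

\emph{Upper bound.} Fix $q>0$, and choose $R=R_n$ with $H(|\mu|>R)=L^{-q}$. The moment assumptions give $1+R=L^{o(1)}$. By Jensen's inequality, the conditional mean of $\log\rho$ on $\{|\mu|>R\}$ is $O(\log L)$. Lemma~\ref{lem:upper}(b,c) therefore removes this set at cost $\{2/q+o(1)\}L^2/\log L$.

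Let $G,G'$ be supported in $[-R,R]$, with moments $M_k,M_k'$. We have $f_G=\varphi_0\sum_kM_kT_k/\sqrt{k!}$ and $f_{G'}(x)\ge\varphi_0(x)e^{-R|x|-R^2/2}$. By \eqref{eq:hermite}, $\int T_k^2e^{R|x|}\varphi_0\le2e^{R^2/2}(1+R)^{2k}$. Bounding relative entropy by $\chi^2$ divergence and using Minkowski's inequality,
\[
\KL(f_G\|f_{G'})\le2e^{R^2}\Big\{\sum_{k\ge1}|M_k-M_k'|\frac{(1+R)^k}{\sqrt{k!}}\Big\}^2 .
\]
Let $U$ record each $M_k(2+2R)^k/\sqrt{k!}$ to the nearest multiple of $\delta=n^{-1/2}e^{-R^2/2}$. Measures with the same $U$ have divergence at most $2/n$. The $k$th recorded quantity is bounded by $t_k=(2+2R)^{2k}/\sqrt{k!}$, and is rounded to zero when $t_k<\delta/2$. This happens for all $k$ beyond $\{1+o(1)\}L/\log L$. Stirling's formula now gives
\[
\Ent(U)\le\sum_{k:\,t_k\ge\delta/2}\log\Big(2+\frac{2t_k}\delta\Big)
\le\frac12\sum_{k\ge1}(L-k\log k)_++o\Big(\frac{L^2}{\log L}\Big)
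\sim\frac{L^2}{4\log L}.
\]
Apply Lemma~\ref{lem:upper}(a), let $q\to\infty$, and conclude by Lemma~\ref{lem:match}.
\end{proof}

\section{Univariate location--scale mixtures}\label{sec:critical}

Now $\xi=(\mu,v)$ and $p=2$. Let $\nu$ be the law of $v$ under $H$. In addition to (A), we assume the following, which holds for every inverse-gamma law.
\begin{enumerate}
\item[(B)] Under $\nu$, $\log v$ has a bounded density, and $\nu((b,\infty))>0$ for every $b$.
\end{enumerate}
In this model the logarithm of the Jacobian minor is itself of order $L^2$, and has to be evaluated.

\subsection{The Green operator}

The kernel $g$ in \eqref{eq:operator} is the Green function of the right half-plane, restricted to the positive axis. The Green function of the unit disc and its energy are
\[
\gD(\zeta,\zeta')=\log\Big|\frac{1-\zeta\overline{\zeta'}}{\zeta-\zeta'}\Big|,
\qquad\mathcal E(\lambda,\sigma)=\iint\gD\,d\lambda\,d\sigma .
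\]
Green functions are nonnegative and superharmonic in each variable, and their energies are positive semidefinite on differences of measures of finite energy \citep[Chapter~II]{saff1997}.

\begin{lemma}[The resolvent equation]\label{lem:resolvent}
Under {\rm(B)}, the equation
\begin{equation}\label{eq:resolvent}
u+\frac{3\alpha}2\mathcal Gu=1
\end{equation}
has a unique solution in $L^2(\nu)$. It has a continuous version with $0\le u\le1$, and $\Gamma=\int u\,d\nu$ lies in $(0,1)$.
\end{lemma}

\begin{proof}
We have $g(v,v')=\log\coth(|\log v-\log v'|/2)$, a square-integrable function of $\log v-\log v'$. Thus (B) gives $\sup_v\|g(v,\cdot)\|_{L^2(\nu)}<\infty$. The operator $\mathcal G$ is bounded and positive semidefinite, so $u$ exists and is unique. It is bounded by \eqref{eq:resolvent}.

For $\Re\zeta>0$, put
\[
\Psi(\zeta)=\frac{3\alpha}2\int\log\Big|\frac{\zeta+v}{\zeta-v}\Big|u(v)\,\nu(dv).
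\]
The logarithm lies between $0$ and $g(|\zeta|,v)$, so the integrands are uniformly integrable. Consequently $\Psi$ is continuous and tends to zero on the imaginary axis and at infinity. Take $u=1-\Psi$ on $(0,\infty)$. On the relatively compact open set $\{\Psi>1\}$, the measure $u\,d\nu$ is nonpositive. Hence $\Psi$ is subharmonic there, with boundary value one, and the maximum principle shows that this set is empty. Thus $u\ge0$. Since $u\ne0$ in $L^2(\nu)$ and $g>0$, equation \eqref{eq:resolvent} gives $u<1$ and $0<\Gamma<1$.
\end{proof}

Taking the inner product of \eqref{eq:resolvent} with $u$ gives
\begin{equation}\label{eq:energy}
\frac{9\alpha^2}4\langle u,\mathcal Gu\rangle=\frac{3\alpha}2\int u(1-u)\,d\nu .
\end{equation}

\subsection{Hermite coefficients and Cauchy determinants}

For a power series $F(z)=\sum_kF_kz^k$, separate its even and odd coefficients by setting
\[
\Lambda F=\big((2^ii!\,F_{2i})_{i\ge0},\ (2^ii!\,F_{2i+1})_{i\ge0}\big).
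\]
Let $\Lambda_m$ keep the entries $i<m$ of both sequences, and write $\kappa_\zeta=(\zeta^i)_{i\ge0}$. Then $\Lambda e^{rz^2/2}=(\kappa_r,0)$ and $\Lambda(ze^{rz^2/2})=(0,\kappa_r)$. Multiplying these series by $z^2$ amounts to applying $2\partial_r$, so
\begin{equation}\label{eq:expansion}
\Lambda e^{\beta z+rz^2/2}=\sum_{k\ge0}2^k
\Big(\frac{\beta^{2k}}{(2k)!}\,\partial_r^k\kappa_r,\ \frac{\beta^{2k+1}}{(2k+1)!}\,\partial_r^k\kappa_r\Big).
\end{equation}
Below, $\beta$ is proportional to a mean and $r$ encodes a variance. Formula \eqref{eq:expansion} says that a change of mean acts locally in the variance. This is why the prior on the means will not enter the answer.

For points of the unit disc, Cauchy's determinant formula reads
\begin{equation}\label{eq:cauchy}
\|\kappa_{\zeta_1}\wedge\dots\wedge\kappa_{\zeta_N}\|^2
=\frac{\prod_{i<j}|\zeta_i-\zeta_j|^2}{\prod_{i,j}(1-\zeta_i\bar\zeta_j)}
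=\frac{\exp\{-\sum_{i\ne j}\gD(\zeta_i,\zeta_j)\}}{\prod_i(1-|\zeta_i|^2)}.
\end{equation}

\begin{lemma}[A large minor with repeated nodes]\label{lem:minor}
Fix $r_0\in(0,1)$ and let $K$ be sufficiently large. Take at most $K$ distinct points $r_j\in[-r_0,r_0]$, with multiplicities $e_j\in\{1,2\}$. Form the matrix with columns $\kappa_{r_j}$ and, when $e_j=2$, $\kappa'_{r_j}$. Its first $K^3$ rows contain a maximal minor of modulus at least
\[
\tfrac12K^{-3K}\exp\Big\{-\sum_{i<j}e_ie_j\,\gD(r_i,r_j)\Big\}.
\]
\end{lemma}

\begin{proof}
First take $N\le2K$ simple nodes. By Cauchy--Binet, \eqref{eq:cauchy} is the sum of the squared maximal minors. Multiply all nodes by a fixed $t\in(1,1/r_0)$. By the product formula, the sum increases by a factor of at most $C^{N^2}$. A squared minor using a row of index at least $K^3$ increases by a factor of at least $t^{2K^3}$. Such minors therefore account for at most half of the original sum when $K$ is large. There are at most $K^{6K}$ other minors.

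For a double node, use two nearby nodes $r,r'$, divide by $|r-r'|$, and let $r'\to r$. The factor $e^{-\gD(r,r')}/|r-r'|$ tends to $(1-r^2)^{-1}\ge1$, and the bound follows.
\end{proof}

\subsection{The critical growth law}

\begin{theorem}[Information growth for univariate locations and scales]\label{thm:critical}
Consider the location--scale model with $d=1$, and assume {\rm(A)} and {\rm(B)}. Then
\[
I_n\sim\frac{3\alpha\Gamma}8(\log n)^2,\qquad
\Gamma=\Big\langle1,\Big(I+\frac{3\alpha}2\mathcal G\Big)^{-1}1\Big\rangle_{L^2(\nu)},
\]
and $i_n/I_n\to1$ in $L^1$.
\end{theorem}

Both parts of the proof use the box $A=[-R,R]\times[1/R,R]$, where $R$ is large and fixed until the last step.

\begin{proof}[Proof of the lower bound]
Put $\ell=L/2$ and
\[
S=\{j\le K:\ \xi_j\in A,\ j\le\alpha\ell\,u(v_j)\}.
\]

\emph{Choice of statistics.} Let $T(x)=\Lambda_{K^3}\exp(-x^2/2+\sqrt2xz-z^2/2)$. The coefficient of $z^k$ in this exponential is $e^{-x^2/2}\He_k(\sqrt2x)/k!$. By Cram\'er's inequality for Hermite functions, its modulus is at most $2/\sqrt{k!}$. Since $2^ii!\le\sqrt{(2i+1)!}$, we get $\|T\|_\infty\le CK^{3/2}$. A Gaussian integral gives
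\[
\int T\varphi_\xi=\omega(\xi)\,\Lambda_{K^3}e^{\beta z+rz^2/2},\qquad
\beta=\frac{\sqrt2\mu}{1+v},\quad r=\frac{v-1}{v+1},\quad
\omega(\xi)=\frac{e^{-\mu^2/\{2(1+v)\}}}{\sqrt{1+v}}.
\]
In these coordinates $\gD(r,r')=g(v,v')$.

Define $P(\beta,r)$ by replacing $e^{\beta z}$ in $\Lambda_{K^3}e^{\beta z+rz^2/2}$ with its Taylor polynomial of degree $D_0=\lceil L/\sqrt{\log L}\rceil$, and let $\Phi=\omega P$. Cauchy's estimate gives $\|\partial_r^k\kappa_r\|_\infty\le k!(1-|r|)^{-k}$. By \eqref{eq:expansion}, the truncation error on $A$ is at most $\sum_{k>D_0}C^k/\sqrt{k!}$, which is below $1/n$ for large $n$. Proposition~\ref{prop:lower} applies.

\emph{The Jacobian.} On $A$, replacing the columns $\Phi,\partial_\mu\Phi,\partial_v\Phi$ by $P,\partial_\beta P,\partial_rP$ changes the logarithm of a minor by $O(K)$. Write $[k]=\Lambda_{K^3}(z^ke^{rz^2/2})$. To first order in $\beta$, the three new columns are $[0]+\beta[1]$, $[1]+\beta[2]$ and $\frac12([2]+\beta[3])$. Hence, with all sequences truncated,
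\[
P\wedge\partial_\beta P\wedge\partial_rP
=(\kappa_r,0)\wedge(0,\kappa_r)\wedge\{(\kappa_r',0)+\beta\,(0,\kappa_r')\}+O(\beta^2).
\]
For $S_1\subset S$, the coefficient of $\prod_{j\in S_1}\beta_j$ in a maximal minor is therefore, up to sign, the corresponding minor of a block-diagonal matrix. Both blocks have the form in Lemma~\ref{lem:minor}. Their multiplicities are $(e_j,o_j)=(1,2)$ for $j\in S_1$ and $(2,1)$ otherwise.

For a uniformly random subset $S_1$, the mean of $e_ie_j+o_io_j$ is $9/2$ when $i\ne j$. We can thus choose $S_1$ and a set of rows, depending only on $S$ and the variances, for which the coefficient $a$ satisfies
\[
\log|a|\ge-\frac94\sum_{i,j\in S,\ i\ne j}g(v_i,v_j)-O(K\log K).
\]
The chosen minor has degree at most $3D_0$ in each $\beta_j$. Conditionally on $S$ and the variances, the active $\beta_j$ are independent and bounded. Their densities are at most $C/h_R(v_j)$, where $h_R(v)=\int_{-R}^Rh(\mu,v)\,d\mu$. Since $\int_{1/R}^Rh_R(-\log h_R)_+\,dv<\infty$, we have $\sum_{j\in S}\{-\log h_R(v_j)\}_+=O_P(K)$. Lemma~\ref{lem:poly}, applied conditionally, loses only $O_P(KD_0)$. Therefore
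\[
\log\mathcal J_S\ge-\frac94\sum_{i,j\in S,\ i\ne j}g(v_i,v_j)-o_P(L^2).
\]

\emph{Evaluation.} The double sum has mean at most $\alpha^2\ell^2\langle u,\mathcal Gu\rangle$. Its variance is $O(K^3)$, because $g\in L^2(\nu\otimes\nu)$ and terms with disjoint indices are independent. Likewise, $\sum_{j\in S}(\ell-j/\alpha)$ has variance $O(L^3)$ and mean $\alpha\ell^2\int_A(u-u^2/2)\,dH+O(L)$. Proposition~\ref{prop:lower} gives
\[
\frac{i_n}{\ell^2}\ge3\alpha\int_A\Big(u-\frac{u^2}2\Big)dH-\frac{9\alpha^2}4\langle u,\mathcal Gu\rangle-o_P(1).
\]
By \eqref{eq:energy}, the constant on the right tends to $3\alpha\Gamma/2$ as $R\to\infty$.
\end{proof}

\begin{proof}[Proof of the upper bound]
We encode the atoms at a precision that depends on their variance, and treat the remainder linearly.

By (B), for arbitrarily large $b>2R$ there is a compact box $B\subset\R\times(b,2b)$ with $H(B)>0$. Lemma~\ref{lem:upper}(b,c) removes the complement of $A\cup B$ at cost $\{\varepsilon_R+o(1)\}L^2$, where $\varepsilon_R\to0$ as $R\to\infty$ and $\varepsilon_R$ does not depend on $b$. From now on, $G\sim\DP(\alpha H|_{A\cup B})$. We use the new coordinates
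\[
\beta=\mu/\sqrt b,\qquad r=v/b-1 .
\]
On $A\cup B$, $r$ stays in a compact subset of $(-1,1)$, and
\begin{equation}\label{eq:greenb}
\gD(r,r')=g(v,v')+\log\Big\{1-\frac{vv'}{b(v+v')}\Big\}.
\end{equation}

\emph{A contour representation.} For small $\eta>0$, partition $A$ and $B$ into finitely many boxes $A_k$ on which $|r-r_k|\le\eta/2$, and omit null boxes. Take $\eta$ so small that the discs $\Delta_k=\{|\zeta-r_k|\le2\eta\}$ lie in the open unit disc. Inserting Cauchy's integral formula in \eqref{eq:expansion} gives, for $\xi\in A_k$,
\begin{equation}\label{eq:contour}
\Lambda e^{\beta z+rz^2/2}=\frac1{2\pi\mathrm i}\oint_{|\zeta-r_k|=\eta}
\big(E_0(\xi,\zeta)\kappa_\zeta,\ E_1(\xi,\zeta)\kappa_\zeta\big)\,d\zeta,
\end{equation}
where
\[
E_e(\xi,\zeta)=\sum_{i\ge0}\frac{2^ii!\,\beta^{2i+e}}{(2i+e)!\,(\zeta-r)^{i+1}}.
\]
These functions are bounded and Lipschitz in $\xi\in A_k$, uniformly on the contour.

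Put $y(G)=\int\Lambda e^{\beta z+rz^2/2}\,dG$, and let $y_i(G)\in\R^2$ be its pair of $i$th entries. The generating function of $\int\He_k(x/\sqrt b)\varphi_\xi(x)\,dx/k!$ is $e^{\beta z+rz^2/2}$. Parseval's identity and $(2i)!\le(2^ii!)^2$ therefore give
\[
\int\frac{(f_G-f_{G'})^2}{\varphi_{0,b}}\le\sum_{i\ge0}(2i+1)|y_i(G)-y_i(G')|^2 .
\]
By \eqref{eq:contour}, the entries decay geometrically, uniformly in $G$. Also $f_{G'}\ge c\,G'(B)\varphi_{0,b}$. Thus, for a constant $C_1$ and every $\ell\ge1$,
\begin{equation}\label{eq:klnorm}
\KL(f_G\|f_{G'})\le\frac C{G'(B)}\Big\{\ell\sum_{i\le C_1\ell}|y_i(G)-y_i(G')|^2+e^{-2\ell}\Big\}.
\end{equation}

\emph{The discrete part.} Let $\lambda$ be the image of $\frac{3\alpha}2u\,dH|_A$ under $\xi\mapsto r$. It has a bounded density on a compact interval, so its potential $\Psi_\lambda=\int\gD(\cdot,r)\,\lambda(dr)$ is continuous on the disc. Put
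\[
a_k=\Big(1-\min_{\Delta_k}\Psi_\lambda\Big)_+\in[0,1].
\]
Let $\tau=\lceil-\log G(B)\rceil$, which has geometric tails because $G(B)$ has a beta law. Set $\ell=L/2+2\log L+\tau$.

Write $G=\sum_kG(A_k)G_k$ as in Lemma~\ref{lem:upper}. The $G_k$ are independent of $\tau$. Given $\tau$, round each $G(A_k)$ to a multiple of $e^{-\ell}$, and encode $G_k$ by Lemma~\ref{lem:code} with parameter $a_k\ell$. This produces a measure $\hat G$ whose $k$th summand approximates $G(A_k)G_k$ within $Ce^{-a_k\ell}$ in $\|\cdot\|_{\BL}$. Since $\E\ell^2\sim L^2/4$,
\begin{equation}\label{eq:discrete}
\Ent(\tau,\hat G)\le\frac{L^2}4\Big\{\frac{3\alpha}2\sum_kH(A_k)a_k^2+o(1)\Big\}.
\end{equation}

\emph{The linear part.} By \eqref{eq:contour}, the vector $e^\ell\{y(G)-y(\hat G)\}$ lies in a fixed multiple of the closed absolutely convex hull of
\begin{equation}\label{eq:generators}
e^{(1-a_k)\ell}(\kappa_\zeta,0),\qquad e^{(1-a_k)\ell}(0,\kappa_\zeta),\qquad|\zeta-r_k|=\eta .
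\end{equation}
Take $N$ generators of the same parity, with distinct nodes $\zeta_i$ and box indices $k(i)$. Let $\sigma$ be the sum of the uniform probability measures on the circles of radius $\eta$ about the $\zeta_i$. The $i$th circle lies in $\Delta_{k(i)}$. The choice of $a_k$ and superharmonicity give, respectively,
\[
\sum_i(1-a_{k(i)})\le\mathcal E(\lambda,\sigma),\qquad
\mathcal E(\sigma,\sigma)\le\sum_{i\ne j}\gD(\zeta_i,\zeta_j)+N\log(2/\eta).
\]
By \eqref{eq:cauchy} and positivity of the energy of $\ell\lambda-\sigma$, the Gram determinant of these generators is at most
\[
C^N\exp\{2\ell\,\mathcal E(\lambda,\sigma)-\mathcal E(\sigma,\sigma)\}\le C^Ne^{\ell^2\mathcal E(\lambda,\lambda)}.
\]
It vanishes if two nodes coincide. Generators of opposite parity are orthogonal, so any $N$ vectors from \eqref{eq:generators} have Gram determinant at most $C^Ne^{2\ell^2\mathcal E(\lambda,\lambda)}$. By multilinearity, this bound passes to the hull, and it is preserved by coordinate projection.

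Let $Y$ consist of the entries $i\le C_1\ell$ of $e^\ell\{y(G)-y(\hat G)\}$. Condition on $(\tau,\hat G)$, put $\Omega=\E YY^\top$, and let $Y_1,Y_2,\dots$ be independent copies of $Y$. Expansion in principal minors gives
\[
\det(I+\Omega)=\sum_{N\ge0}\frac1{N!}\E\|Y_1\wedge\dots\wedge Y_N\|^2
\le\exp\{2\ell^2\mathcal E(\lambda,\lambda)+C\}.
\]
Let $W$ be an independent standard Gaussian vector. The Gaussian maximum-entropy bound and the linear estimator $\Omega(I+\Omega)^{-1}(Y+W)$ yield
\begin{align*}
I(Y;Y+W)&\le\tfrac12\log\det(I+\Omega)\le\ell^2\mathcal E(\lambda,\lambda)+C,\\
\E\|Y-\E(Y\mid Y+W)\|^2&\le\operatorname{tr}\{\Omega(I+\Omega)^{-1}\}\le\log\det(I+\Omega)\le C\ell^2 .
\end{align*}

\emph{Conclusion.} Apply Lemma~\ref{lem:upper}(a) with $U=(\tau,\hat G,Y+W)$. The conditional copy $G'$ has $G'(B)\ge e^{-\tau}$. By \eqref{eq:klnorm} and the last display,
\[
n\,\E\KL(f_G\|f_{G'})\le Cn\,\E(e^{\tau-2\ell}\ell^3)=o(1).
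\]
Combining this with \eqref{eq:discrete} and restoring the discarded set,
\[
\limsup_n\frac{4I_n}{L^2}\le\frac{3\alpha}2\sum_kH(A_k)a_k^2+\mathcal E(\lambda,\lambda)+4\varepsilon_R .
\]
As $\eta\downarrow0$, the sum has limit at most $H(A^c)+\int_A(1-\Psi_\lambda(r))_+^2\,dH$. By \eqref{eq:greenb}, $\mathcal E(\lambda,\lambda)\le\frac{9\alpha^2}4\langle u,\mathcal Gu\rangle$. As $b\to\infty$, the same identity shows that $\Psi_\lambda(r)\to\frac{3\alpha}2\int_Ag(v,v')u(v')\,H(d\xi')$ uniformly on $A$. This limit increases to $1-u(v)$ as $R\to\infty$. Taking the three limits in that order and using \eqref{eq:energy},
\begin{equation}\label{eq:allocation}
\limsup_n\frac{4I_n}{L^2}\le\frac{3\alpha}2\int u^2\,d\nu+\frac{3\alpha}2\int u(1-u)\,d\nu=\frac{3\alpha\Gamma}2 .
\end{equation}
This matches the lower bound, and Lemma~\ref{lem:match} proves the theorem.
\end{proof}

The two terms in \eqref{eq:allocation} parallel the division into latent and conditional Gaussian information in \citet{banerjee2025}. The first pays for describing the mixing measure near variance $v$ to accuracy $n^{-u(v)/2}$. The second is the log-determinant of the remainder. The resolvent equation selects an accuracy profile for which this two-stage description is asymptotically optimal.

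The constant $\Gamma$ does not involve the prior on the means, and it is unchanged when the variances are rescaled. In the conjugate model it depends only on $\alpha$ and the inverse-gamma shape parameter.

\subsection{Consequences of the growth laws}

The expected number of occupied clusters is asymptotic to $\alpha\log n$. Assigning $p+1$ parameters to each of them overstates the effective dimension by an asymptotic factor of $4$ in Theorem~\ref{thm:multi}, by $4/\Gamma$ in Theorem~\ref{thm:critical}, and by a diverging factor in Theorem~\ref{thm:location}. The $L^1$ statements also give results for a single data set and for a typical mixing measure.

\begin{corollary}[Realized information and predictive risk]
Assume the hypotheses of any one of Theorems~\ref{thm:multi}--\ref{thm:critical}, and let $m_n$ be the prior predictive density of $X^{(n)}$. Then
\[
\frac{\KL\{\Pi(\cdot\mid X^{(n)})\|\Pi\}}{I_n}\to1
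\quad\text{and}\quad
\frac{\KL(f_G^{\otimes n}\|m_n)}{I_n}\to1
\qquad\text{in }L^1 .
\]
Let $\mathcal R_n$ be the Bayes risk for estimating $f_G$ from $n$ observations under the loss $\KL(f_G\|\hat f)$. In Theorems~\ref{thm:multi} and~\ref{thm:critical}, writing $I_n\sim c_*(\log n)^2$,
\[
\liminf_n\frac{n\mathcal R_n}{\log n}\le2c_*\le\limsup_n\frac{n\mathcal R_n}{\log n}.
\]
\end{corollary}

\begin{proof}
The two divergences equal $\E(i_n\mid X^{(n)})$ and $\E(i_n\mid G)$, and conditional expectation contracts $L^1$. The posterior predictive density attains $\mathcal R_n$, so the chain rule gives $I_n=\sum_{k=0}^{n-1}\mathcal R_k$. Compare this with $\sum_{1\le k<n}(\log k)/k\sim L^2/2$.
\end{proof}

In these models the effective dimension can therefore be read, with vanishing relative error, from one posterior distribution. In the settings of Theorems~\ref{thm:multi} and~\ref{thm:critical}, no density estimator has Bayes risk $o(n^{-1}\log n)$.

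\section{Open problems and future directions}\label{sec:open}

The theorems determine cumulative predictive risk. We have not proved that $n\mathcal R_n/\log n$ converges. Doing so would require control of increments such as $I_{2n}-I_n$ to within $o(\log n)$, which is finer than our error terms.

A second question concerns the base measure. Condition (B) excludes variances that are bounded above. In that case the tails of $f_G$ may affect the leading term, and \eqref{eq:greenb} suggests that a disc should replace the half-plane. Heavy-tailed locations in Theorem~\ref{thm:location}, and hyperpriors on $\alpha$ or $H$, are also not covered.

Finally, the method of Proposition~\ref{prop:lower} relies mainly on the polynomial structure of component moments. It may extend to Poisson, gamma and other mixtures with this structure, where the task is to identify the critical kernels and their Green operators.

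\end{document}
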